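# On the Budget Needed for Optimal Jury Selection in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Jury Selection Problem (JSP) asks for a set of workers, within a budget $B$, whose votes are most likely to decide a yes/no task correctly. The $N$ candidates vote independently and have known qualities and costs. Zheng, Cheng, Maniu and Mo showed that Bayesian Voting is the best way to aggregate the votes, and that JSP is NP-hard. We determine, up to a constant factor, how much extra budget removes this hardness. A greedy algorithm spends at most $(1+\ln N)B$ and returns a jury that is at least as accurate as every jury of cost at most $B$, for all priors at once. Unless P = NP, no polynomial-time algorithm matches the optimal accuracy with budget $(\ln N)B/20$, even for the uniform prior. If all qualities are at least $(1+\beta)/2$, a budget of $O(1+\log(1/\beta))B$ suffices, and this order is optimal for juries that must serve all priors. For every fixed $\delta>0$, a budget of $(1+\delta)B$ admits a fully polynomial approximation scheme for the optimal error probability. Finally, if workers are described by confusion matrices, matching the optimum is NP-hard even with budget $N^{1-\varepsilon}B$, for any fixed $0<\varepsilon<1$.

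## 1. INTRODUCTION

A task provider on a crowdsourcing platform has to decide whom to pay. The *Jury Selection Problem* (JSP), introduced by Cao et al. [8], models this decision. Each worker has a cost and a known probability of answering correctly, and the provider wants the affordable set of workers, or *jury*, with the highest probability of a correct verdict. This probability is the *Jury Quality* (JQ).

Zheng et al. [23] posed JSP over all voting strategies and showed that Bayesian Voting (BV) always attains the optimum. They solved JSP exactly when all costs are equal or the whole pool is affordable. For general costs they proved that JSP is NP-hard [23, Theorem 4] and gave a heuristic without a guarantee.

We ask how much more the provider must pay to be sure of reaching the optimal quality in polynomial time. Consider a budget of 6, one expert of quality 0.85 and cost 6, and three regular workers of quality 0.75 and cost 2. Under the uniform prior the expert is the best choice, with JQ 85% against 84.4% for the three regulars. Under a prior of 90% the expert cannot change the verdict, while the regulars raise JQ to 92.8%. The best jury thus depends on the prior. However, the expert and two regulars cost 10 together, and are at least as good as either choice under every prior.

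We call a jury *universal* if it can simulate the votes of every affordable jury. We show that a universal jury of cost at most $(1+\ln N)B$ always exists and can be found without evaluating JQ. We then show that no polynomial-time algorithm improves on this by more than a constant factor, unless P = NP, even if it serves only the uniform prior. Together, these two results (Theorems 1 and 4) are our main theorem. They strengthen the NP-hardness theorem of [23] from budget factor 1 to $\Omega(\log N)$, and show that no higher order is possible. Table 1 places them among our other results.

**Table 1: Finding a jury of cost at most $\gamma B$ whose JQ is at least the optimum for budget $B$**

| Budget factor $\gamma$ | Complexity | Theorem |
|---|---|---|
| Fixed, $1<\gamma<3/2$ | Turing-equivalent to #P | 6 |
| $\max\{1,(\ln N)/20\}$ | NP-hard (Turing reduction) | 4 |
| $1+\ln N$ | $O(N\log N)$ operations | 1 |
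| $12+63\ln(1/\beta)$, if all qualities are at least $(1+\beta)/2$ | Polynomial time | 2 |
| $N^{1-\varepsilon}$, with $2\times2$ confusion matrices | NP-hard (Turing reduction) | 7 |

The hardness results concern exact optimality. Their instances contain free workers and votes that are exponentially close to uninformative. Very small differences in JQ are unavoidable there: for any fixed $\delta>0$, a budget of $(1+\delta)B$ brings the error probability within a factor $1+\varepsilon$ of the optimum, in time polynomial in the input size and $1/\varepsilon$ (Theorem 5).

Section 2 defines the problem. Section 3 constructs universal juries and bounds their cost from below. Section 4 proves the logarithmic hardness, and Section 5 treats budget factors close to 1. Section 6 considers other task types and worker models. Section 7 reviews related work, and Section 8 concludes.

## 2. DATA MODEL & PROBLEM DEFINITION

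### 2.1 Data Model

We use the model of [23]. A task has an unknown answer $\mathbf t\in\{0,1\}$ with prior $\alpha=\Pr(\mathbf t=0)$. Worker $i\in W=\{1,\dots,N\}$ has a cost $c_i\ge0$, and votes for $\mathbf t$ with probability $q_i$, whatever $\mathbf t$ is. Votes are independent given $\mathbf t$. Since a vote can be reversed, we assume $q_i\ge1/2$. Inputs are rational numbers written in binary.

For a jury $J\subseteq W$, let $P_t(V)$ be the probability that it casts the votes $V\in\{0,1\}^J$ when $\mathbf t=t$. BV returns the answer of larger posterior probability, so its quality is

$$JQ(J,\alpha)=\sum_V\max\{\alpha P_0(V),\,(1-\alpha)P_1(V)\}.\tag{1}$$

No deterministic or randomized voting strategy does better [23, Corollary 1].

### 2.2 Problem Definition

Write $c(J)=\sum_{i\in J}c_i$. Given a budget $B>0$, a jury is *feasible* if $c(J)\le B$. Workers who cost more than $B$ are discarded. Let $OPT(\alpha)$ be the largest JQ of a feasible jury.

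**DEFINITION 1.** *For $\gamma\ge1$, the problem $\gamma$-JSP is to find a jury $\widehat J$ with $c(\widehat J)\le\gamma B$ and $JQ(\widehat J,\alpha)\ge OPT(\alpha)$.*

JSP is the case $\gamma=1$. We compare juries by Blackwell's order [7].

**DEFINITION 2.** *A jury $J'$ dominates $J$, written $J'\succeq J$, if one randomized map turns the votes of $J'$ into votes distributed as those of $J$, under both values of $\mathbf t$. A jury is universal if it dominates every feasible jury.*

If $J'\succeq J$, then $J'$ can simulate BV on $J$, so $JQ(J',\alpha)\ge JQ(J,\alpha)$ for every $\alpha$. A universal jury of cost at most $\gamma B$ therefore solves $\gamma$-JSP for all priors.

Domination is transitive and is preserved under disjoint unions. A jury dominates its subsets. A worker dominates any worker of lower quality, by flipping her vote with a suitable probability. The last two facts correspond to Lemmas 2 and 3 of [23].

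## 3. UNIVERSAL JURIES

### 3.1 A Logarithmic Budget Suffices

We replace the budget by $N$ slots with price caps $u_1\ge\dots\ge u_N$. A jury *fits* $u$ if its members can be placed in distinct slots so that the occupant of slot $i$ costs at most $u_i$.

**Algorithm 1** `Fill`$(u)$. For $i=N,N-1,\dots,1$, place in slot $i$ a worker of highest quality among the unplaced workers of cost at most $u_i$. Leave the slot empty if there is none. Return the placed workers.

Sorting by cost and keeping a heap ordered by quality takes $O(N\log N)$ operations. The juries that fit $u$ form a matroid, and the next lemma is an instance of Gale's theorem on the greedy algorithm [12]. We give a direct proof.

**LEMMA 1.** `Fill`$(u)$ *costs at most $\sum_i u_i$ and dominates every jury that fits $u$.*

PROOF. The cost bound is immediate. Take a placement of a jury that fits $u$. We transform it into the algorithm's placement, for $i=N,\dots,1$ in turn. Suppose that the two agree on all slots above $i$.

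The current occupant of slot $i$, if any, was available to the algorithm at step $i$. So if the algorithm left slot $i$ empty, the placements agree there too. Otherwise let $g$ be the algorithm's choice, and suppose that $g$ is not already in slot $i$.

1. If $g$ occupies a slot $i'<i$, exchange the contents of the two slots. This is allowed because $u_{i'}\ge u_i$.
2. If $g$ is not in the jury, put her in slot $i$. This adds a worker, or replaces a worker by one of no lower quality.

In both cases the new jury dominates the old one. □

**THEOREM 1.** *A universal jury of cost at most $(1+\frac12+\dots+\frac1N)B\le(1+\ln N)B$ can be found in $O(N\log N)$ operations. If all costs lie in $[c_{\min},c_{\max}]$ with $c_{\min}>0$, the same jury costs at most $(1+\ln(c_{\max}/c_{\min}))B$.*

PROOF. Run `Fill` with $u_i=B/i$. The $i$-th most expensive member of a feasible jury costs at most $B/i$, so every feasible jury fits $u$. Lemma 1 gives the first claim.

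For the second, slot $i$ is filled only if $i\le B/c_{\min}$, and its occupant costs at most $\min\{c_{\max},B/i\}$. The total is at most

$$\int_0^{B/c_{\min}}\min\{c_{\max},B/x\}\,dx=B\Big(1+\ln\frac{c_{\max}}{c_{\min}}\Big).\qquad\square$$

For equal costs the factor is 1, which recovers the exact solution in [23]. The algorithm uses only the ranking of the qualities.

**EXAMPLE 1.** For the pool of Section 1 the caps are $6,3,2,1.5$. Slot 4 stays empty, slots 3 and 2 receive regular workers, and slot 1 receives the expert.

### 3.2 Qualities Bounded Away from One Half

We next give a bound that does not depend on $N$. Call $2q_i-1$ the *bias* of worker $i$, and $o_i=q_i/(1-q_i)$ her *odds*. Suppose that all biases are at least $\beta>0$. A worker of quality 1 is universal on her own, so assume that there is none.

We partition the pool into groups and give each worker a score $s_i$.

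- The *top group* contains the workers with $o_i\ge16$, that is, with bias at least $15/17$. Their scores are $s_i=\lfloor\log_2o_i\rfloor\ge4$.
- The other workers have score 1. They are grouped by the interval $[1.1^k\beta,\,1.1^{k+1}\beta)$, $k\ge0$, that contains their bias.

There are at most $2+10.5\ln(1/\beta)$ groups. Write $s(J)=\sum_{i\in J}s_i$.

**LEMMA 2.** *If $U$ and $J$ are subsets of one group and $s(U)\ge5s(J)$, then $U\succeq J$.*

PROOF. Assume $J\ne\emptyset$. First consider a group with biases in $[b,1.1b)$, where $b<15/17$. The majority of three votes of bias $b$ has bias $(3b-b^3)/2\ge1.1b$. So any three members dominate any one member, and $|U|\ge3|J|$ gives the claim.

Now consider the top group, and let $R=\prod_{i\in J}o_i>1$. Then

$$R\le2^{\sum_{i\in J}(s_i+1)}\le2^{5s(J)/4}\le2^{s(U)/4}.$$

Apply BV to $U$ with the uniform prior and fair tie-breaking. By symmetry, its error probability is the same under both values of $\mathbf t$. Using $\min\{x,y\}\le\sqrt{xy}$ and $q_i(1-q_i)\le2^{-s_i}$, this probability is at most

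$$\frac12\prod_{i\in U}2\sqrt{q_i(1-q_i)}\le\frac12\prod_{i\in U}2^{1-s_i/2}\le\frac12\,2^{-s(U)/4}\le\frac1{1+R}.$$

Hence $U$ dominates a single worker of odds $R$.

That worker dominates $J$, by a simulation known from differential privacy [16]. The vote distributions of $J$ satisfy $1/R\le P_0/P_1\le R$. On the vote $v$, output a sample from the distribution $(RP_v-P_{1-v})/(R-1)$. When $\mathbf t=t$, the output has distribution

$$\frac{R(RP_t-P_{1-t})+(RP_{1-t}-P_t)}{(R+1)(R-1)}=P_t.\qquad\square$$

**THEOREM 2.** *If all qualities are at least $(1+\beta)/2$, with $\beta>0$, a universal jury of cost at most $(12+63\ln(1/\beta))B$ can be found in polynomial time.*

PROOF. We may take $\beta$ to be the smallest bias. Sort each group by increasing $c_i/s_i$, and hire its longest prefix $U$ of cost at most $6B$. The total cost is as claimed. It remains to show that $U$ dominates every feasible subset $J$ of its group.

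This is clear if $U$ is the whole group. Otherwise $c(U)>5B$, and the first omitted worker has a ratio $r=c_i/s_i>0$. We have

$$c(U\setminus J)>5B-c(U\cap J)\ge5\,c(J\setminus U).$$

By the sorting,

$$s(U\setminus J)\ge\frac{c(U\setminus J)}r\ge\frac{5\,c(J\setminus U)}r\ge5\,s(J\setminus U).$$

Lemma 2 gives $U\setminus J\succeq J\setminus U$, and so $U\succeq J$. □

### 3.3 A Matching Lower Bound

We build classes of workers, each of which is indispensable for some prior. For $j\ge1$ let

$$n_j=4096^j,\qquad a_j=256^{-j},\qquad R_j=n_ja_j=16^j,\qquad\theta_j=\tfrac{29}{30}R_j.$$

Class $W_j$ has $n_j$ members of *weight* $a_j$. Later classes have a larger total weight but a smaller sum of squared weights, since $n_ja_j^2=16^{-j}=R_j^2/n_j$.

**LEMMA 3.** *Take finitely many of these classes. Give each member $i$, of weight $a(i)$, an independent sign $\sigma_i=\pm1$ with $0\le\mathbb E\sigma_i\le a(i)$. Let $Z_S=\sum_{i\in S}a(i)\sigma_i$. For each class $W_j$ taken:*

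1. $\Pr(Z_{W_j}=R_j)\ge2^{-n_j}$;
2. $\Pr(Z_S>\theta_j)\le e^{-n_j}$ *if $S$ contains at most half of $W_j$;*
3. $\Pr(Z_S>\theta_j)\le e^{-n_j/3}$ *for every $S$.*

PROOF. Part 1 is the probability that all signs are positive. For the other parts we use Hoeffding's inequality [14]: a sum $Z$ of such terms satisfies

$$\Pr(Z-\mathbb EZ\ge x)\le\exp\Big(-\frac{x^2}{2\sum a(i)^2}\Big).$$

The classes below $j$ have total weight at most $R_j/15$. Any partial sum has mean at most $\sum_{k\ge1}16^{-k}\le R_j/30$.

In part 2, the classes up to $j$ contribute at most $\frac{17}{30}R_j$. The classes above $j$ must therefore exceed their mean by $\frac{11}{30}R_j$. Their squared weights sum to at most $R_j^2/(15n_j)$, so the probability is at most $\exp(-\frac{121}{120}n_j)$.

In part 3, the classes from $j$ upward must exceed their mean by $\frac{26}{30}R_j$. Their squared weights sum to at most $16R_j^2/(15n_j)$, so the probability is at most $\exp(-\frac{169}{480}n_j)$. □

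**THEOREM 3.** *For every $m\ge1$ there is a pool of fewer than $2\cdot4096^m$ workers, all of bias at least $256^{-m}/3$, in which every universal jury costs more than $mB/2$.*

PROOF. Use $W_1,\dots,W_m$. A member of $W_j$ has odds $e^{a_j}$ and cost $B/n_j$, so each class is feasible. Her bias is $\tanh(a_j/2)\in(a_j/3,a_j)$.

A jury $S$ of cost at most $mB/2$ contains at most half of some class $W_j$. Choose the prior with $\alpha/(1-\alpha)=e^{\theta_j}$. Condition on $\mathbf t=1$, and let $\sigma_i=1$ if worker $i$ votes correctly and $\sigma_i=-1$ otherwise. For any jury $J$ we have $P_0/P_1=e^{-Z_J}$, so (1) gives

$$\frac{JQ(J,\alpha)-\alpha}{1-\alpha}=\mathbb E\big(1-e^{\theta_j-Z_J}\big)^+.$$

By Lemma 3, this is at most $e^{-n_j}$ for $J=S$. For $J=W_j$ it is at least $2^{-n_j}(1-e^{-16/30})>e^{-n_j}$. Thus $S$ is not universal. The finitely many inequalities involved are strict, so the qualities can be perturbed to be rational. □

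By Theorems 1–3, the worst-case cost of a universal jury, over pools of at most $N$ workers with biases at least $\beta$, is $\Theta(1+\log\min\{N,1/\beta\})\cdot B$.

## 4. HARDNESS OF JSP WITH A LARGER BUDGET

An algorithm for $\gamma$-JSP knows the prior, so Theorem 3 does not constrain it. We show that this knowledge saves at most a constant factor.

**THEOREM 4.** *Unless P = NP, no polynomial-time algorithm solves $\gamma$-JSP for $\gamma=\max\{1,(\ln N)/20\}$, even when $\alpha=1/2$.*

The idea is to add a panel of free workers whose votes act as a hidden prior. Which class is worth hiring then depends on the answers to satisfiability questions. Throughout this section $\alpha=1/2$, and we write $JQ(J)$.

### 4.1 Weak Workers

A *signal* is a mean-zero random variable that takes two rational values $y(0),y(1)$ with rational probabilities $\pi(0),\pi(1)$. The *symmetric signal of weight $a\ge0$* has $y(0)=a$, $y(1)=-a$ and equal probabilities. For independent signals $Y_i$ and $\theta\ge0$, define

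$$Y_J=\sum_{i\in J}Y_i,\qquad K(J)=\mathbb E|Y_J|,\qquad T_\theta(J)=\mathbb E(|Y_J|-\theta)^+.$$

By Jensen's inequality, adding signals never decreases $K$.

**LEMMA 4.** *Given $N$ signals, one can construct $N$ workers in polynomial time so that $K(J)>K(J')$ implies $JQ(J)>JQ(J')$. Symmetric signals give workers as in Section 2. General signals give workers whose accuracy may depend on $\mathbf t$.*

PROOF. Let $\Delta$ be the product of the denominators of all values and probabilities, so that $\Delta K(J)$ is always an integer. Put $\Lambda=1+\sum_i\max_v|y_i(v)|$ and $\eta=1/(4\Delta\Lambda^3)$. Worker $i$ votes $v$ with probability

$$\pi_i(v)(1+\eta y_i(v))\ \text{ if }\mathbf t=0,\qquad\pi_i(v)(1-\eta y_i(v))\ \text{ if }\mathbf t=1.$$

A symmetric signal of weight $a$ thus gives quality $(1+\eta a)/2$. By (1),

$$JQ(J)=\frac12+\frac14\,\mathbb E\Big|\prod_{i\in J}(1+\eta Y_i)-\prod_{i\in J}(1-\eta Y_i)\Big|.$$

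The difference of the products is $2\eta Y_J$ plus terms of odd degree at least 3. Those terms have total absolute value at most $2(\sinh(\eta\Lambda)-\eta\Lambda)\le2(\eta\Lambda)^3$. Hence

$$\Big|JQ(J)-\frac12-\frac\eta2K(J)\Big|\le\frac{(\eta\Lambda)^3}2\le\frac\eta{8\Delta}.$$

Distinct values of $\frac\eta2K$ differ by at least $\eta/(2\Delta)$, which proves the claim. □

### 4.2 A Panel That Encodes a Circuit

The size $|\psi|$ of a Boolean circuit $\psi$ counts its inputs and its gates, which have fan-in at most two. The next proof starts from the usual encoding of constraints as a subset sum.

**LEMMA 5.** *Let $\psi$ be a circuit, let $A\ge0$ be rational, and let $\theta(x)$ be a rational affine function that is nonnegative on the accepted inputs. One can construct in polynomial time a set $G$ of $O(|\psi|)$ symmetric signals with the following property. There are constants $C$ and $\kappa>0$ such that every set $S$ of further independent signals with $|Y_S|\le A$ satisfies*

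$$K(G\cup S)=C+\kappa\,\Phi(S),\qquad\text{where }\ \Phi(S)=\sum_{x:\,\psi(x)=1}T_{\theta(x)}(S).$$

PROOF. Rewrite $\psi$ with NAND gates. Introduce a bit for each input, and bits $g_i,e_i$ for the $i$-th gate, $i\ge1$. If this gate reads the bits $f$ and $f'$, put

$$D_i=f+f'+2g_i-e_i-2\in[-3,2].$$

Some $e_i$ makes $D_i=0$ exactly when $g_i=\mathrm{NAND}(f,f')$, and that $e_i$ is unique. Let $D_0$ be the output bit minus 1, and let $D=\sum_{i\ge0}4^iD_i$. Since $|D_i|\le3$, we have $D=0$ only if every $D_i=0$. So the zeros of $D$ correspond one-to-one to the accepted inputs $x$.

Let $d$ be the number of bits, and choose them uniformly at random. Take an integer $M$ larger than $A$ plus the absolute values of all coefficients of $\theta$, including its constant term. Put $X=MD-\theta(x)$. For $|y|\le A$,

$$|X+y|=\begin{cases}\operatorname{sgn}(D)\,(X+y)&\text{if }D\ne0,\\ 2(y-\theta(x))^+-(y-\theta(x))&\text{if }D=0.\end{cases}$$

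Therefore, for some constants $C$ and $C'$,

$$\mathbb E|X+y|=C+C'y+2^{1-d}\sum_{x:\,\psi(x)=1}(y-\theta(x))^+.\tag{2}$$

Write $X=\lambda_0+\sum_{i=1}^d\lambda_i\sigma_i$ in terms of independent uniform signs. Let $G$ consist of symmetric signals of weights $|\lambda_0|,\dots,|\lambda_d|$. Then $Y_G$ is distributed as $\sigma_0X$, for one more independent uniform sign $\sigma_0$. Hence $K(G\cup S)=\mathbb E|X+\sigma_0Y_S|$.

Substitute $y=\sigma_0Y_S$ in (2) and average. The linear term vanishes, and $\mathbb E(\sigma_0Y_S-\theta)^+=T_\theta(S)/2$ for $\theta\ge0$. The claim follows with $\kappa=2^{-d}$. □

Given a pool of signals with costs, we choose $A$ to bound all their partial sums, add the panel $G$ at cost zero, and apply Lemma 4. We call the members of the original pool *paid*.

**COROLLARY 1.** *In this instance, suppose that $JQ(\widehat J)\ge OPT(1/2)$, and let $\widehat S$ be the paid part of $\widehat J$. Then $\Phi(\widehat S)\ge\Phi(S)$ for every feasible set $S$ of paid workers.*

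PROOF. The jury $G\cup S$ is feasible, so $JQ(\widehat J)\ge JQ(G\cup S)$. By Lemma 4 and monotonicity, $K(G\cup\widehat S)\ge K(\widehat J)\ge K(G\cup S)$. Now apply Lemma 5. □

### 4.3 NP-hardness of $\gamma$-JSP

**DEFINITION 3.** *A pool of signals with classes $W_1,\dots,W_m$, $m\ge2$, and rational thresholds $\theta_1,\dots,\theta_m\ge0$ is $L$-separated if, for every $j$ and every set $S$ that contains at most half of $W_j$,*

$$T_{\theta_j}(S)+2^L\sum_{i>j}T_{\theta_i}(S)<T_{\theta_j}(W_j).\tag{3}$$

The next lemma uses the pruning of a self-reduction tree, a technique from work on membership-comparable sets [1, 3, 21].

**LEMMA 6.** *There is an absolute constant $c_0$ such that the following holds. Suppose that for all large $L$ one can construct, in time polynomial in $L$, an $L$-separated pool of $N_0$ signals in $m$ classes, with $\gamma(N)\le m/2$ for all $N\le N_0+c_0mL$. If $\gamma$-JSP is solvable in polynomial time for the workers produced by Lemma 4, then P = NP.*

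PROOF. Let $\varphi$ be a circuit of size $L$ whose satisfiability we want to decide. Let $\rho_1,\dots,\rho_m$ be prefixes of input strings, and let $\mu_j\le2^L$ count the satisfying extensions of $\rho_j$. We first show how to find an index $j$ that is *not* the smallest index with $\mu_j>0$.

Let $\psi(z,x)$, with $z\in\{0,1\}^m$, accept if for some $j$ the vector $z$ is the $j$-th unit vector, $x$ extends $\rho_j$, and $\varphi(x)=1$. This circuit has size $O(mL)$. Apply Lemma 5 with $\theta(z,x)=\sum_j\theta_jz_j$. The panel has at most $c_0mL$ members, for a suitable absolute constant $c_0$, and

$$\Phi(S)=\sum_{j=1}^m\mu_jT_{\theta_j}(S).$$

Give each member of $W_j$ the cost $B/|W_j|$, and solve $\gamma$-JSP. The paid part $\widehat S$ of the answer costs at most $mB/2$, so it contains at most half of some class $W_j$. If this $j$ were the smallest index with $\mu_j>0$, then (3) would give

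$$\Phi(\widehat S)\le\mu_j\Big(T_{\theta_j}(\widehat S)+2^L\sum_{i>j}T_{\theta_i}(\widehat S)\Big)<\mu_jT_{\theta_j}(W_j)\le\Phi(W_j).$$

This contradicts Corollary 1, because $W_j$ is feasible. So either $\rho_j$ has no satisfying extension, or an earlier prefix has one. Deleting $\rho_j$ therefore does not change whether some prefix has a satisfying extension.

To decide $\varphi$, start with a list containing only the empty prefix. In each round, replace every prefix by its two one-bit extensions. Then, while the list has at least $m$ entries, apply the procedure to the first $m$ and delete the entry it names. After at most $L$ rounds the list consists of fewer than $m$ complete inputs, and $\varphi$ is satisfiable exactly when one of them satisfies it. We have solved $O(mL)$ instances of polynomial size. □

PROOF OF THEOREM 4. Let $h=\lceil\log_{4096}L\rceil$. Take the classes $W_{h+1},\dots,W_{10h}$ of Section 3.3, as symmetric signals with the weights and thresholds given there. Then $m=9h$ and $N_0\le2\cdot4096^{10h}=O(L^{10})$.

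Fix a class $W_j$. We have $n_j\ge L$, and the total weight of the pool is at most $2\cdot16^{10h}\le n_j^4$. By symmetry,

$$T_\theta(S)\le2n_j^4\Pr(Y_S>\theta).$$

Moreover, $n_i\ge4096(i-j)n_j$ for $i>j$. By parts 2 and 3 of Lemma 3, the left side of (3) is at most

$$2n_j^4\Big(e^{-n_j}+2^{n_j}\cdot2e^{-1365n_j}\Big)\le4n_j^4e^{-n_j}<2^{-n_j},$$

where the last step uses $n_j\ge4096$. By part 1 and symmetry, the right side of (3) is at least $2\cdot2^{-n_j}R_j/30\ge2^{-n_j}$. The pool is therefore $L$-separated.

For large $L$, every $N\le N_0+c_0mL$ is at most $3\cdot4096^{10h}$. Then $(\ln N)/20\le4.16h+0.06\le m/2$, and also $1\le m/2$. Lemma 6 applies. All signals are symmetric, so the workers belong to the model of Section 2. □

## 5. JSP WITH A SLIGHTLY LARGER BUDGET

With a budget factor close to 1, a universal jury need not be affordable. For a fixed factor $1+\delta$, however, polynomially many juries can play its role together. The proof uses Birgé's geometric blocks for monotone sequences [6], and counts rounded profiles in the manner of Chekuri and Khanna [9].

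**LEMMA 7.** *For rational $0<\delta\le1$, one can list $(2N/\delta)^{O(1/\delta)}$ juries of cost at most $(1+\delta)B$ such that every feasible jury is dominated by a listed one. The time is the stated bound times a polynomial in the input size.*

PROOF. Put $\xi=\delta/4$. Divide the slots into blocks that start at $k_0=1$ and $k_{r+1}=\lfloor(1+\xi)k_r\rfloor+1$. Define *levels* $(\xi B/N)(1+\xi)^i$, $i\ge0$, up to the first one that is at least $B$. There are $O(\delta^{-1}\log(2N/\delta))$ blocks and levels.

Enumerate the nonincreasing cap vectors $u$ that are constant on blocks and take their values among the levels. There are at most $2^{\#\text{blocks}+\#\text{levels}}$ of them. List `Fill`$(u)$ whenever $\sum_ku_k\le(1+\delta)B$.

Let $J$ be feasible, with costs $d_1\ge\dots\ge d_N$ after padding with zeros. For a slot $k$ in the block that starts at $k_r$, let $u_k$ be the smallest level that is at least $d_{k_r}$. Then $J$ fits $u$, and $u_k\le\xi B/N+(1+\xi)d_{k_r}$.

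The function $d(x)=d_{\lceil x\rceil}$ is nonincreasing, and $k_r\ge k/(1+\xi)$. Hence $d_{k_r}\le\int_{k-1}^kd(x/(1+\xi))\,dx$. Summing over $k$ gives

$$\sum_ku_k\le\xi B+(1+\xi)^2B\le(1+\delta)B.$$

So `Fill`$(u)$ is listed, and it dominates $J$ by Lemma 1. □

We use the following result of Bhattacharyya et al. [5, Theorem 5]. For product distributions $P$ and $Q$ given by their marginals, $\sum_V\min\{P(V),Q(V)\}$ can be approximated deterministically within a factor $1+\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.

**THEOREM 5.** *Fix $\delta>0$. For any $0<\varepsilon\le1$, one can find a jury $\widehat J$ with*

$$c(\widehat J)\le(1+\delta)B\qquad\text{and}\qquad1-JQ(\widehat J,\alpha)\le(1+\varepsilon)(1-OPT(\alpha))$$

*in deterministic time polynomial in the input size and $1/\varepsilon$.*

PROOF. The prior can be replaced by one additional worker of quality $\alpha$ [23, Theorem 3]. After this replacement, $1-JQ=\frac12\sum_V\min\{P_0(V),P_1(V)\}$. Estimate this quantity within a factor $1+\varepsilon/3$ for each jury of Lemma 7, and return the jury with the smallest estimate. Some listed jury has JQ at least $OPT(\alpha)$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. □

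For small $\delta$, removing the factor $1+\varepsilon$ is exactly as hard as counting.

**THEOREM 6.** *For every fixed $1<\gamma<3/2$, $\gamma$-JSP is equivalent to #P under polynomial-time Turing reductions. The hardness holds with $\alpha=1/2$ and only three workers of nonzero cost.*

PROOF. After denominators are cleared, (1) is a sum of nonnegative integers computable in polynomial time, so it is a #P function. With a #P oracle we evaluate the juries of Lemma 7 exactly and return the best.

Conversely, it suffices to decide whether a circuit $\varphi$ on $p\ge1$ inputs accepts more than half of them. This problem is PP-complete, and $\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}$. Let $\#\varphi$ be the number of accepted inputs.

Build a circuit $\psi$ with a selector bit $z$ that accepts $F_0=2^p+1$ inputs with $z=0$ and $F_1=2\#\varphi$ inputs with $z=1$. Apply Lemma 5 with $\theta=5z$, so that $\Phi=F_0T_0+F_1T_5$. The paid workers are symmetric signals of weights $3,4,5$ and costs $1,1,2$, and $B=2$.

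Since $\gamma B<3$, the returned jury is feasible. Naming workers by their weights, we have

$$\Phi(\{5\})=5F_0,\qquad\Phi(\{3,4\})=4F_0+F_1,$$

and $\Phi\le4F_0$ for the other feasible sets. As $F_0$ is odd and $F_1$ is even, there is no tie. By Corollary 1, the returned paid part is $\{3,4\}$ exactly when $F_1>F_0$, that is, when $\#\varphi>2^{p-1}$. □

## 6. EXTENSIONS TO OTHER TASK TYPES AND WORKER MODELS

### 6.1 Multiple-Choice Tasks

Suppose that a task has $\ell$ labels. Worker $i$ is correct with probability $q_i\ge1/\ell$, and otherwise picks a wrong label uniformly. A worker of quality $q'>q$ simulates one of quality $q$ by keeping her vote with probability $(\ell q-1)/(\ell q'-1)$ and otherwise drawing a uniform label. This is the only property of the workers that Lemma 1 uses. Hence Theorem 1 and Lemma 7 hold unchanged in this model.

### 6.2 Confusion Matrices

Now let a binary worker have separate accuracies for $\mathbf t=0$ and $\mathbf t=1$, given by a $2\times2$ confusion matrix. Formula (1) still applies. Zheng et al. [23, Section 7.3] leave open how such workers should be compared. Hiring everyone solves $\gamma$-JSP with $\gamma=N$, and we show that this is nearly the best possible.

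**THEOREM 7.** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm solves $N^{1-\varepsilon}$-JSP for workers with $2\times2$ confusion matrices, even when $\alpha=1/2$.*

PROOF. Let $\rho=2^{L+6}$ and $m=L^{\lceil2/\varepsilon\rceil}$. For $j=1,\dots,m$, class $W_j$ consists of one signal $Y_j$, which equals $\rho^j$ with probability $1/(1+\rho^{2j})$ and $-\rho^{-j}$ otherwise. It has mean zero and $\mathbb E|Y_j|\le2\rho^{-j}$. Put $\theta_j=\rho^j/2$. Then $T_{\theta_j}(W_j)\ge\rho^{-j}/4$.

The signals below $i$ have total absolute value at most $\theta_i$. So for every $S$,

$$T_{\theta_i}(S)\le\sum_{k\in S,\ k\ge i}\mathbb E|Y_k|\le4\rho^{-i}.$$

If $S$ omits $Y_j$, the same estimate gives $T_{\theta_j}(S)\le4\rho^{-j-1}$. The left side of (3) is then at most $(4+8\cdot2^L)\rho^{-j-1}<\rho^{-j}/4$. The pool is therefore $L$-separated.

For $N\le m+c_0mL$ and large $L$,

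$$N^{1-\varepsilon}\le(c_0+1)L\,m^{1-\varepsilon}\le(c_0+1)m/L\le m/2.$$

Lemma 6 completes the proof. □

## 7. RELATED WORKS

**Jury Selection.** Cao et al. [8] introduced JSP for majority voting. The closest work to ours is [23], which supplies the model, the monotonicity lemmas and the NP-hardness at $\gamma=1$. The optimal weighted voting rule goes back to Nitzan and Paroush [20]. Li and Liu [18] select workers through an analysis of the error rate. Huang et al. [15] and Dean et al. [10] use surrogate objectives for related selection problems over language models. We know of no earlier bound on the budget needed to match the optimal JQ.

**Computing Jury Quality.** Under the uniform prior, JQ is an affine function of the total variation distance between two product distributions. This distance is #P-hard to compute [4], but it can be approximated efficiently [2, 11], as can its complement [5]. These results concern a fixed jury, and Theorem 5 uses [5] as a subroutine. For symmetric signals, our function $K$ is the Khintchine constant, which Gopalan, Nisan and Roughgarden [13] proved #P-hard.

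**Value of Information.** Krause and Guestrin [17] proved that selecting observations is PP-hard for naive Bayes models and $\mathrm{NP}^{\mathrm{PP}}$-complete for polytrees. Their results keep the budget fixed. Theorems 4 and 6 allow the algorithm to overspend, and need only symmetric binary observations.

**Comparison of Experiments.** Definition 2 is due to Blackwell [7]. Mu et al. [19] characterize when many copies of one experiment dominate as many copies of another. A universal jury must instead dominate every affordable subset of a finite, heterogeneous pool. The bound $B/i$ on the $i$-th largest price is standard, for example in budget-feasible mechanisms [22].

## 8. CONCLUSIONS

For independent workers of known quality, and assuming P ≠ NP, the budget factor needed to reach the optimal Jury Quality in polynomial time is $\Theta(\log N)$. A greedy algorithm attains it for all priors at once. The factor is at most a constant when the qualities are bounded away from $1/2$, and is nearly linear for confusion matrices. Two questions remain open. One is the leading constant of $\ln N$, which lies between $1/20$ and $1$. The other is whether, for a known prior and biases at least $1/\mathrm{poly}(N)$, an absolute constant factor is achievable in polynomial time.
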